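# Rare Policy Switches against an Unobserved Opponent: A General Framework with Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a player who may rarely change her policy, facing an opponent who may change his in every round and whose actions she never sees. She has $A$ actions and a realizable class $\mathcal F$ of value–policy pairs with tropical rank $d$. First, we give an algorithm with $\widetilde O(A\sqrt{dT\log|\mathcal F|})$ regret against the value of the game and $O(dA\log|\mathcal F|\log T)$ policy switches. It needs no completeness, no resets and no bound on the number of opponent actions. Then we prove that this switching cost is optimal up to an absolute constant, in all four factors at once, even if regret $T^{3/4}$ is allowed. For finite Markov games, episodic or average-reward, we obtain $\widetilde O(\sqrt T)$ regret with $O(\log^2T)$ switches, with polynomial dependence on the numbers of states and learner actions. For batch learning with $B$ batches we obtain $\widetilde O(\sqrt T+T/B)$ regret, and we show that adaptive batch sizes cannot remove the second term.

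## 1 Introduction

In many applications of reinforcement learning (RL), data are cheap and deployments are expensive. A new policy may have to be audited, compiled or installed on hardware. This has led to two kinds of *adaptivity constraints*. Under the rare policy switch constraint, the learner chooses when to change her policy and tries to do so seldom. Under the batch learning constraint, she receives feedback only a fixed number of times.

These constraints are well understood in a fixed environment. In tabular MDPs, a number of switches doubly logarithmic in the number $K$ of episodes suffices for $\widetilde O(\sqrt K)$ regret (Qiao et al., 2022). A deployed system, however, often faces competitors who do not share its constraint. Xiong, Wang and Yang (2023) treated this one-sided problem within their Eluder-Condition (EC) class. They showed that the max-player of a zero-sum Markov game can secure its value with logarithmically many switches while the min-player plays freely.

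Their algorithm fits a function of the state and both actions. It must therefore observe the opponent. In a tabular game its switching bound also grows with the opponent's action set, which is exponentially large when the opponent is a group of players. Algorithms for unobserved opponents avoid both problems (Tian et al., 2021; Liu et al., 2026b), but we know of none with few switches. The standard tool there is an adversarial bandit algorithm, and these need almost linearly many switches for square-root external regret (Dekel et al., 2014; Altschuler and Talwar, 2018). We therefore ask:

> **How many policy switches does it take to secure the value of an unknown game against an unconstrained, unobserved opponent?**

We determine the answer up to a constant for hypothesis classes of given size and tropical rank. Our algorithm deploys a *central policy*, whose guarantee follows from those of the surviving hypotheses even after any small fraction of them is deleted. The opponent can force a switch only by refuting more than that fraction. We also give up optimism. The learner may aim below the value of the game, and pays for this with what she earned above it earlier.

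| | Opponent's actions | Regret in $K$ | Switches |
|---|---|---|---|
| Xiong, Wang and Yang (2023) | observed | $\widetilde O(\sqrt K)$ | $\widetilde O(HSA\lvert\mathcal B\rvert)$ |
| Tian et al. (2021) | hidden | $\widetilde O(K^{2/3})$ | – |
| Liu et al. (2026b) | hidden | $\widetilde O(\sqrt K)$ | – |
| This work | hidden | $\widetilde O(\sqrt K)$ | $O(H^2S^2A^2\log^2(AHK))$ |

*Table 1: Tabular games with horizon $H$, $S$ states per step and opponent action set $\mathcal B$. A dash means that we know of no nontrivial bound.*

Our contributions are as follows.

- We give an algorithm with $\widetilde O(\sqrt T)$ regret and $O(dA\log|\mathcal F|\log T)$ switches against any unobserved opponent, assuming only realizability (Theorem 4.1). To our knowledge, a polylogarithmic switching cost is new even for tabular games.
- We prove a matching lower bound $\Omega(dA\log|\mathcal F|\log T)$ (Theorem 4.2). The factor $\log T$ is the price of not knowing the value of the game.
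- For batch learning, we show that $\widetilde\Theta(\sqrt T)$ batches are necessary and sufficient for $\widetilde O(\sqrt T)$ regret (Theorems 5.1 and 5.2). The lower bound covers adaptive batches in zero-sum games, the case that Xiong, Wang and Yang set aside.

**Related Works.** Appendix A discusses earlier work and the sources of our tools.

## 2 Preliminaries

**Games with an Unobserved Opponent.** Let $\mathcal S$ be a countable state space, and let the learner have $A\ge2$ actions. A *policy* is a map $x:\mathcal S\to\Delta_A$, so it has no memory. Each round $t=1,\dots,T$ proceeds as follows.

1. At state $s_t$, the learner deploys a policy $x_t$.
2. The opponent, knowing the past and $x_t$, chooses a *menu* $P_t=(P_t^a)_a$ of distributions on $[0,1]\times\mathcal S$.
3. The learner draws $a_t\sim x_t(s_t)$ and observes $(r_t,s_{t+1})\sim P_t^{a_t}$. She does not observe $P_t$.

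A zero-sum Markov game is the case where the menus available at a state are indexed by the opponent's actions. Episodic games are included by making the step index part of the state. We write $\mathbb E_t$ for expectation given everything up to and including $P_t$.

**Function Approximation.** The learner knows a finite class $\mathcal F$ with $|\mathcal F|\ge2$. A hypothesis $f=(V_f,\pi_f)$ consists of a relative value function $V_f:\mathcal S\to[0,D]$, where $D\ge1$, and a policy $\pi_f$.

**Assumption 2.1 (Realizability).** There are a fixed $f^*\in\mathcal F$ and a fixed $\rho^*\le1$ such that, almost surely, for all $t$,
$$
\rho^*+V_{f^*}(s_t)\le\sum_a\pi_{f^*}(a\mid s_t)\,\mathbb E_{(r,s')\sim P_t^a}\big[r+V_{f^*}(s')\big]. \tag{1}
$$

In a Markov game, Shapley's equation gives (1) when $\rho^*$ is the value per round and $f^*$ consists of the optimal relative value function and a maximin policy. The learner knows neither $f^*$ nor $\rho^*$. An *instance* is an opponent together with a pair $(f^*,\rho^*)$ satisfying (1).

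**Learning Goal.** For $T\ge 2$, the regret and the switching cost are
$$
R(T)=\sum_{t=1}^T(\rho^*-r_t),\qquad N_{\rm switch}(T)=\sum_{t=1}^{T-1}\mathbb 1\{x_t\ne x_{t+1}\}.
$$
In batch learning, the rounds are divided into $B$ intervals. The policy is constant on each interval, and all observations arrive at its end. The batches are *adaptive* if the length of each may depend on the observations from earlier ones.

## 3 Low Tropical Rank Class

We first explain why the EC class cannot serve here. Linear Markov games belong to it, so polylogarithmically many switches suffice when the opponent is observed. This fails when he is hidden.

**Proposition 3.1.** For every $N$ there is a family of linear Markov games with common features of dimension $4$, horizon $3$ and two actions per player, with the following property. Suppose an algorithm does not observe the opponent, switches only between episodes, and makes at most $N$ switches. Then in one of these games it has expected regret at least $K/(16(N+1)^4)$ over $K$ episodes.

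In this example each hypothesis is the only one that is optimistic about some state, so the opponent can refute the hypotheses one at a time. The following quantity measures that obstruction.

**Definition 3.2 (Tropical Rank).** The tropical rank of $\mathcal F$ is the largest $m$ for which there are $f_1,\dots,f_m\in\mathcal F$, reals $c_1,\dots,c_m$ and states $s_1,\dots,s_m$ with
$$
V_{f_i}(s_i)+c_i>V_{f_j}(s_i)+c_j\qquad\text{for all }i\ne j.
$$

This is the usual tropical rank of the matrix $(V_f(s))$ (Develin, Santos and Sturmfels, 2005; Butkovič, 2010). It does not involve the policies, the transitions or the opponent. It is at most $d$ for $d$ states, for an aggregation into $d$ cells, and for max-plus combinations of $d$ features (Appendix B).

From now on $\mathcal F$ has tropical rank at most $d$, and $\kappa=4dA$. The next lemma is the structural fact behind our algorithm.

**Lemma 3.3 (Central Policy).** For every nonempty $W^\circ\subseteq\mathcal F$ there are shifts $(c_f)_{f\in W^\circ}$ and a policy $x$ with the following property. Put $u=\max_{f\in W^\circ}(V_f+c_f)$. For every $W\subseteq W^\circ$ with $|W|\ge(1-1/\kappa)|W^\circ|$ and every state $s$, there is a probability vector $\lambda$ on $W$ such that

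1. $x(s)=\sum_f\lambda_f\pi_f(s)$;
2. $\lambda_f>0$ implies $V_f(s)+c_f=u(s)$;
3. $\lambda_f\le\kappa/|W^\circ|$ for all $f$.

Properties 1 and 2 show that if every hypothesis in $W$ satisfies (1) with a common constant, then so does $(u,x)$. Property 3 spreads any violation over many hypotheses. Only $\lambda$ depends on $W$, so the policy $x$ can stay deployed while $W$ shrinks.

## 4 Rare Policy Switch Problem

Algorithm 1 keeps a target $\rho$ and a set $W$ of hypotheses that might guarantee it. For $\delta\in(0,1/2]$, set
$$
Q=9+5\log_2T,\qquad J=Q(1+\log_2|\mathcal F|),\qquad N_0=Q(1+\kappa\ln|\mathcal F|),
$$
$$
\iota=\ln(2T/\delta),\qquad \eta=\min\Big\{1,\sqrt{J\iota/(\kappa AT)}\Big\}.
$$
The algorithm uses three subroutines.

- **NewPolicy:** set $W^\circ\leftarrow W$ and deploy the policy $x$ of Lemma 3.3.
- **NewStage:** set $m\leftarrow|W|$ and $Z_f\leftarrow0$ for all $f\in W$.
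- **Restart:** set $W\leftarrow\mathcal F$, then call NewStage and NewPolicy.

**Algorithm 1 (Central-RS).** Set $U=1$ and $\Delta=1/2$, and call Restart. For $t=1,\dots,T$:

1. Set $\rho=U-\Delta$. Take $\lambda$ from Lemma 3.3 for $W$ and $s_t$.
2. Play $a_t\sim x(s_t)$ and observe $r_t,s_{t+1}$.
3. For each $f\in W$, with $0/0=0$, compute
$$
w_f(a)=\frac{m\lambda_f\pi_f(a\mid s_t)}{x(a\mid s_t)},\qquad v_f=\eta^2\sum_ax(a\mid s_t)w_f(a)^2,
$$
$$
y_f=\frac{\eta\,w_f(a_t)}{4D}\big(\rho+V_f(s_t)-r_t-V_f(s_{t+1})\big),
$$
and add $\min\{y_f,1\}-v_f$ to $Z_f$.
4. Delete from $W$ every $f$ with $Z_f\ge\iota$.
5. If $W=\emptyset$, the target is *rejected*. If also $\rho\le0$, stop and keep $x$ for all remaining rounds. At any other rejection, set $U\leftarrow\rho$ and $\Delta\leftarrow3\Delta/2$.
6. If $t\in\{1,2,4,8,\dots\}$, set $\Delta\leftarrow\Delta/4$.
7. If Line 5 or 6 applied, call Restart. Otherwise, call NewStage if $|W|\le m/2$, and call NewPolicy if $|W|<(1-1/\kappa)|W^\circ|$.

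**Exploration without Optimism.** The score $Z_f$ measures the evidence that $f$ cannot guarantee $\rho$. Whatever the learner loses against her target is charged to these scores. A rejection certifies that $\rho^*<\rho$, so $U$ is an upper bound on $\rho^*$. The target $U-\Delta$ need not be one.

A rejection at time $t$ lowers the largest possible benchmark for the past rounds by $t\Delta$. This credit pays for a larger $\Delta$ in the future. The geometric growth of $\Delta$ limits the number of targets to $O(\log T)$, while the sum of the targets stays at least $T\rho^*-1$.

**Theorem 4.1.** Against every opponent, Algorithm 1 satisfies
$$
N_{\rm switch}(T)\le N_0=O\big(dA\log|\mathcal F|\log T\big).
$$
Under Assumption 2.1, with probability at least $1-\delta$,
$$
R(T)\le52\,DA\sqrt{dJ\iota T}=O\Big(DA\sqrt{dT\log|\mathcal F|\,\log T\,\log(T/\delta)}\Big).
$$

If $\rho^*\in(0,1]$ is known, fix $\rho=\rho^*$, never restart, and stop if $W$ becomes empty. The same proof gives the same regret bound with at most $4dA\ln|\mathcal F|$ switches, independently of $T$. When $\rho^*$ is unknown, no factor of the switching cost can be improved.

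**Theorem 4.2.** There are absolute constants $c,T_0>0$ such that the following holds. Let
$$
T\ge T_0,\qquad 3\le d,A\le T^{1/20},\qquad (dA\ln T)^{20}\le\Phi\le\exp(T^{1/20}).
$$
There is a class $\mathcal F$ on a finite state space, with $|\mathcal F|\le\Phi$, $D=1$ and tropical rank at most $d$, with the following property. Every randomized algorithm with $\mathbb E R(T)\le T^{3/4}$ on all instances satisfies, on some instance,
$$
\mathbb E N_{\rm switch}(T)\ge c\,dA\,\ln\Phi\,\ln T.
$$
This remains true if each menu is shown to the learner after the round.

In this range, Algorithm 1 with $\delta=1/T$ has expected regret $O(T^{3/5}\log T)$. The optimal worst-case switching cost is therefore $\Theta(dA\log|\mathcal F|\log T)$. Both theorems are proved in Appendix C.

**Comparison with Previous Algorithms.** Earlier methods switch when a count, a determinant or a regression loss has grown enough. In a game, each of these quantities is computed from both players' actions. Our scores use only the learner's own actions, rewards and states. Earlier methods for general function classes also follow one optimistic hypothesis, whereas our policy combines many and need not belong to $\mathcal F$. Our guarantee is statistical: Algorithm 1 enumerates $\mathcal F$, and we do not claim that it is computationally efficient.

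## 5 Batch Learning Problem

Fix $B$ batches of length at most $\lceil T/B\rceil$. At the end of each batch, feed its rounds to Algorithm 1 in order. As soon as NewPolicy is called, discard the rest of the batch. The clock in Line 6 counts only the rounds that were fed to the algorithm.

**Theorem 5.1.** Under Assumption 2.1, with probability at least $1-\delta$, this procedure satisfies
$$
R(T)\le52\,DA\sqrt{dJ\iota T}+\max\{\rho^*,0\}\,\lceil T/B\rceil\min\{N_0,B\}.
$$

For MDPs in the EC class, Xiong, Wang and Yang (2023) showed that polylogarithmically many adaptive batches suffice, and noted that their argument does not extend to games. The conclusion itself fails for games, even with an observed opponent.

**Theorem 5.2.** There are two $2\times2$ matrix games such that every algorithm with $B$ adaptive batches has $\mathbb ER(T)\ge T/(4B)$ in one of them. This holds against an oblivious opponent whose actions are revealed with the other observations.

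Against an opponent, the two constraints are thus exponentially far apart. Square-root regret needs about $\sqrt T$ batches but only polylogarithmically many switches.

## 6 Conclusion

A player can secure the value of an unknown game against a hidden, fully adaptive opponent with $\Theta(dA\log|\mathcal F|\log T)$ policy switches. The upper bound combines a policy that tolerates the deletion of hypotheses with a target financed by past surplus. The lower bound is tight over classes of given rank and size, and we do not claim tightness for each individual class. For tabular games a gap between $\log T$ and $\log^2T$ remains. We also leave open a polynomial-time algorithm and the best polynomial factors in the regret.

---

# Appendix

## A Related Work

**RL with Adaptivity Constraints.** Abbasi-Yadkori et al. (2011) obtained logarithmic switching cost for linear bandits. Later work covered tabular MDPs (Bai et al., 2019; Qiao et al., 2022), linear MDPs (Wang, Zhou and Gu, 2021) and general function classes (Xiong, Wang and Yang, 2023; Zhao, He and Gu, 2024). Qiao and Wang (2024) study games in self-play, where the learner controls both sides. Ruan, Yang and Zhou (2021) prove a nearly logarithmic switching lower bound for linear bandits with adversarial contexts. Theorem 5.2 adapts the batch lower bounds for adversarial contexts of Han et al. (2020) and Wang, Zhou and Gu (2021).

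**Learning against an Arbitrary Opponent.** Wei, Hong and Lu (2017) bound the regret against the value in average-reward games with observed actions. With hidden actions, Tian et al. (2021) obtain $\widetilde O(K^{2/3})$ regret. Appel and Kosoy (2025) obtain $\widetilde O(\sqrt K)$ regret against the value of the game in which the opponent sees the learner's current action. They test hypotheses by betting, in the same spirit as our scores. Liu et al. (2026a) adapt to the number of switches made by the *opponent*. Liu et al. (2026b) obtain $\widetilde O(\sqrt K)$ regret in tabular simultaneous-move games, for a stronger benchmark and with a better dependence on $A$ than ours. Our contribution is the switching cost.

**Tools.** Cutting at a center and discarding a fixed fraction of the hypotheses are classical ideas (Levin, 1965; Littlestone, 1988). Chen, Li and Yannakakis (2024) use Brouwer's theorem to find balanced query points for $\ell_\infty$-contractions, which suggested the first step of Lemma 3.3. That step is a nonlinear eigenvector argument of the kind studied by Gaubert and Gunawardena (2004). The weights in Line 3 are importance weights as in EXP4 (Auer et al., 2002).

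## B Concrete Examples and Theoretical Results

### B.1 Finite Markov Games

The states in Definition 3.2 are distinct, so the rank is at most $S=|\mathcal S|$.

**Corollary B.1 (Average Reward).** Consider a game with $S$ states and any opponent action set. Suppose that (1) holds for every opponent action with some $(\rho^*,V^*,\pi^*)$, where $V^*$ takes values in $[0,D]$. Then, with high probability, regret $\widetilde O(DSA^{3/2}\sqrt T)$ is achievable with $O(S^2A^2\log^2(ADT))$ switches.

*Proof.* Let $\mathcal F$ contain all pairs whose values are multiples of $1/T$ and whose probabilities are multiples of $1/\lceil ADT\rceil$. Then $\log|\mathcal F|=O(SA\log(ADT))$. Round $V^*$ down to this grid, and round each $\pi^*(s)$ with $\ell_1$ error at most $1/(DT)$. The rounded pair satisfies (1) with $\rho^*-3/T$. Apply Theorem 4.1 with $d=S$. ∎

**Corollary B.2 (Episodic).** Consider $K$ episodes of a game with horizon $H$, $S$ states per step, a fixed initial state and total reward in $[0,1]$. Then, with high probability, regret $\widetilde O(H^{3/2}SA^{3/2}\sqrt K)$ against the Nash value is achievable with $O(H^2S^2A^2\log^2(AHK))$ switches, all made between episodes.

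*Proof.* Use the states $(h,s)$, and return to $(1,s_1)$ after step $H$. Put $\rho^*=V_1^*(s_1)/H$ and $V^*(h,s)=V_h^*(s)+(h-1)\rho^*$. The Bellman equations give (1) with $D=2$. At $h=H$ this uses $H\rho^*=V^*(1,s_1)$.

Discretize as above and apply Theorem 5.1 with $T=HK$ and one batch per episode. Its second term is at most $\min\{N_0,K\}\le\sqrt{N_0K}$. ∎

In a game with many players, the other players together form one opponent. Each player can thus secure her maximin value with bounds that do not depend on the number of players.

The doubly logarithmic switching cost of tabular MDPs is impossible, even with one state.

**Proposition B.3.** For every $N$ there is a finite family of matrix games with $A=2$ and value $1/2$ such that every algorithm making at most $N$ switches has $\mathbb ER(T)\ge4^{-4N-5}T$ in one of them.

### B.2 State Aggregation

Suppose each $V_f$ is constant on the cells of a known partition of $\mathcal S$ into $d$ sets. The states in Definition 3.2 lie in distinct cells, so the rank is at most $d$. Rewards, transitions and policies may vary within a cell. With a finite policy class $\Pi$ and discretized values, the switching cost is
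$$O\big(dA\,(d\log(DT)+\log|\Pi|)\log T\big).$$

### B.3 Max-Plus Linear Values

Suppose $V_f(s)=\max_{k\le d}(\theta_{f,k}+\psi_k(s))$ for fixed features $\psi_k$. In Definition 3.2, let $k_i$ attain the maximum for $f_i$ at $s_i$. If $k_i=k_j=k$ with $i\ne j$, we may assume $\theta_{f_j,k}+c_j\ge\theta_{f_i,k}+c_i$. Then $V_{f_j}(s_i)+c_j\ge V_{f_i}(s_i)+c_i$, a contradiction. Hence the rank is at most $d$.

## C Proof of the Rare Policy Switch Problem

### C.1 Proof of Theorem 4.1

A *stage* is the set of rounds between consecutive calls of NewStage. The target is constant within a stage. Let $\rho_t$ be the target in round $t$, and let $u_t$ be the function $u$ associated with the deployed policy. Define
$$
\xi_t=\frac1m\sum_{f\in W}(y_f-1)_+
$$
using the quantities of Line 3, and put $\xi_t=0$ after a stop. The following lemmas are proved in Appendix E.

**Lemma C.1.** All targets lie in $(-3/2,1)$, and Restart is called at most $Q$ times. After each round $t$ completed without a stop, the current $U$ satisfies $\sum_{\tau\le t}(U-\rho_\tau)\le1$.

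**Lemma C.2.** In every round, $\sum_{f\in W}v_f\le2\kappa A\eta^2m$ and
$$
\sum_{f\in W}y_f\ge\frac{\eta m}{4D}\big(\rho_t-r_t+u_t(s_t)-u_t(s_{t+1})\big).
$$

**Lemma C.3.** Under Assumption 2.1, with probability at least $1-\delta$, both of the following hold:

- $f^*$ is never deleted in a stage whose target is at most $\rho^*$;
- $\sum_t\xi_t\le\kappa A\eta^2T+\iota$.

**Proof of Switch Cost.** Between restarts, each call of NewPolicy multiplies $|W^\circ|$ by less than $1-1/\kappa$, and $W^\circ$ remains nonempty. Each restart therefore accounts for at most $1+\kappa\ln|\mathcal F|$ calls. By Lemma C.1 there are at most $N_0$ calls in total. In the same way, there are at most $J$ stages.

**Proof of Regret.** If $\rho^*\le0$, then $R(T)\le0$. If $\eta=1$, then $T\le J\iota$ and $R(T)\le T\le\sqrt{J\iota T}$. Assume that neither holds, and work on the event of Lemma C.3.

A rejection requires the deletion of $f^*$, so every rejected target exceeds $\rho^*>0$. Hence the algorithm never stops, and $U\ge\rho^*$ throughout. Lemma C.1 gives
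$$
\sum_{t=1}^T(\rho^*-\rho_t)\le1. \tag{2}
$$

Consider a stage $I$ that starts with $m$ hypotheses. A score increases by at most $1$ per round and is frozen once it reaches $\iota$. The $m$ scores therefore sum to at most $m(\iota+1)$ at the end of the stage. Since $\min\{y,1\}=y-(y-1)_+$, Lemma C.2 yields
$$
\frac{\eta}{4D}\sum_{t\in I}\big(\rho_t-r_t+u_t(s_t)-u_t(s_{t+1})\big)\le\iota+1+2\kappa A\eta^2|I|+\sum_{t\in I}\xi_t.
$$
Since $\iota\ge1$, the right sides sum over all stages to at most $3J\iota+3\kappa A\eta^2T$.

The terms $u_t(s_t)-u_t(s_{t+1})$ telescope between calls of NewPolicy, and each $u_t$ has range of length at most $D$. Their sum is thus at least $-D\min\{N_0,T\}\ge-D\sqrt{\kappa JT}$, where we used $N_0\le\kappa J$. Together with (2),
$$
R(T)\le12D\Big(\frac{J\iota}{\eta}+\kappa A\eta T\Big)+D\sqrt{\kappa JT}+1\le26D\sqrt{\kappa AJ\iota T}=52DA\sqrt{dJ\iota T}.\qquad∎
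$$

### C.2 Proof of Theorem 4.2

We build $\Theta(\log T)$ reward levels and $\Theta(d)$ leaves of a tree. At each level the learner must rule out each leaf, and doing so takes $\Omega(A\log\Phi)$ switches. Throughout, $T_0$ is taken sufficiently large.

**Parameters.** Let $n$ be the largest power of two with $2n-1\le d$. Then $n\ge2$ and $n>d/4$. Let $\Omega$ be a set of size $\lfloor\sqrt\Phi\rfloor$, and put
$$
H=1+\log_2n,\qquad A_0=A-1,\qquad L=\Big\lfloor\frac{\log_2T}{100}\Big\rfloor,\qquad M=\Big\lfloor\frac{A_0}{6}\ln|\Omega|\Big\rfloor.
$$
For $j\in[L]$, define the gaps and levels
$$
g_j=\frac{16^{j-L}}{8nA},\qquad\nu_1=\frac12,\qquad\nu_{j+1}=\nu_j-g_j.
$$
All levels are at least $1/4$, and
$$
g_j\le\frac{\nu_j}{nA_0},\qquad\nu_1-\nu_j\le\frac{g_j}{15}. \tag{3}
$$
Episodes last $H$ rounds. We group the first episodes into consecutive *windows* $j=1,\dots,L$. Window $j$ has $K_j=2^j\lfloor T/(H2^{L+1})\rfloor$ episodes. The windows fit into $T$ rounds, fewer than $K_j$ episodes precede window $j$, and
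$$
K_jg_j\ge\frac{T}{32^LHnA}\ge T^{4/5}. \tag{4}
$$

**The class.** An episode descends a complete binary tree with $n$ leaves and then returns to the root. At an inner node, action $0$ moves left, the other actions move right, and the reward is zero.

A state at leaf $i$ is a triple $(i,j,\varphi)$ with $j\in[L]$ and a *context* $\varphi:\Omega\to[A_0]$. The opponent chooses $(j,\varphi)$ on the transition into the leaf. At a leaf, action $0$ is *safe* and actions $1,\dots,A_0$ are *risky*.

There is a hypothesis $f_{j,i,\omega}$ for each $j\in[L+1]$, $i\in[n]$ and $\omega\in\Omega$. Its policy walks to leaf $i$. At a state $(i',j',\varphi)$ it plays $\varphi(\omega)$ if $j'=j$, and the safe action otherwise. Its value function is
$$
V(s)=\nu_j\Big(\mathbb 1\{s\text{ is on the path from the root to leaf }i\}+\frac{\operatorname{depth}(s)}H\Big)\in[0,1].
$$
The class has $(L+1)n|\Omega|\le\Phi$ members. Its values depend only on the node, so its rank is at most $2n-1\le d$.

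Take $f^*=f_{j,i,\omega}$ and $\rho^*=\nu_j/H$. Then (1) is an equality at inner nodes, and it is automatic at leaves other than $i$. At leaf $i$ it says that the prescribed action pays at least $\nu_j$.

**The reference opponent.** He draws independent uniform secrets $\omega_{j,i}\in\Omega$. In window $j$ he uses leaf states with index $j$, and all leaves start *live* and unattacked. The safe action pays $\nu_{j+1}$. A risky action pays $\nu_j$ if its leaf is live and the action is not *closed*, and pays $0$ otherwise. After window $L$, all actions at leaves pay $\nu_{L+1}$.

He makes a new *plan* at the start of each window. He also makes one whenever the policy $x$ at the start of an episode differs from that at the start of the previous episode. A plan fixes the contexts and at most one closed action, and it replaces the previous plan. It is built as follows.

1. Give each leaf a context minimizing the probability that $x$ plays a risky action there. Let $p_i$ be the probability that $x$ reaches leaf $i$ and plays a risky action.
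2. If no leaf is live, finish. Otherwise select a live leaf $i$ with the largest $p_i$. Let $a(\varphi)$ be the risky action most likely under $x$ at $(i,j,\varphi)$, with ties broken by index. With $\varphi$ uniform, put
$$
E=\Big\{\omega:\Pr_\varphi[\varphi(\omega)=a(\varphi)]>\frac3{2A_0}\Big\}.
$$
3. If leaf $i$ has been attacked $M$ times in this window, or if $\omega_{j,i}\in E$, declare it *dead* for the rest of the window and return to step 2.
4. Otherwise *attack* leaf $i$. Redraw its context uniformly subject to $\varphi(\omega_{j,i})\ne a(\varphi)$, close the action $a(\varphi)$ there, and finish.

For any fixed secrets this is an instance, with $f^*=f_{L+1,1,\omega}$ for any $\omega$. Probabilities below refer to this opponent with random secrets. Let $\bar N=\mathbb EN_{\rm switch}(T)$. It suffices to bound $\bar N$ from below. We may assume $\bar N\le T^{3/4}$, because $dA\ln\Phi\ln T\le T^{3/4}$.

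**Step 1: a plan holds $x$ to expected reward $\nu_{j+1}$.** This is clear if no leaf is live. Otherwise, redrawing the context can only increase $p_i$, so it remains the largest among live leaves. Let $p$ be the total probability of a risky action at a live leaf after the redraw. The closed action is played with probability at least $p/(nA_0)$. By (3), the expected reward of an episode is at most
$$
(1-p)\nu_{j+1}+p\Big(1-\frac1{nA_0}\Big)\nu_j\le\nu_{j+1}.
$$

**Step 2: each leaf dies in each window with probability at least $1/2$.** Fix $(j,i)$. Consider the opponent who follows the reference opponent until leaf $i$ is about to die in window $j$, or until that window ends. From then on he pays $\nu_j$ for every action at every leaf.

For fixed secrets, this is an instance with $f^*=f_{j,i,\omega_{j,i}}$ and $\rho^*=\nu_j/H$. Indeed, the safe action pays at least $\nu_j$ in earlier windows, and in window $j$ the action $\varphi(\omega_{j,i})$ is never closed at leaf $i$.

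The episodes contribute to the regret against this opponent as follows.

- An episode before window $j$ contributes at least $-g_j/15$, by (3).
- An episode of window $j$ played while leaf $i$ is live contributes, in expectation, at least $g_j$ minus the probability of a switch inside that episode. This follows from Step 1 by coupling with a learner who keeps $x$.
- Every other episode, including a final incomplete one, contributes at least $0$.

The two opponents agree until the deviation. Averaging over the secrets gives
$$
T^{3/4}\ge K_jg_j\Big(\Pr[\text{leaf }i\text{ survives window }j]-\frac1{15}\Big)-\bar N.
$$
By (4), the survival probability is at most $1/15+2T^{-1/20}\le1/2$.

**Step 3: a leaf rarely dies before $M$ attacks.** We first show that $|E|\le4A_0^2$. For uniform $\varphi$, let $X_a=|\{\omega\in E:\varphi(\omega)=a\}|$. Each $X_a$ has mean $|E|/A_0$ and variance at most $|E|/A_0$. Hence
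$$
\frac{3|E|}{2A_0}\le\mathbb EX_{a(\varphi)}\le\mathbb E\max_aX_a\le\frac{|E|}{A_0}+\Big(\sum_a\operatorname{Var}X_a\Big)^{1/2}\le\frac{|E|}{A_0}+\sqrt{|E|},
$$
which gives the claim.

Fix $(j,i)$. Define a *blind* opponent who differs from the reference opponent only at leaf $i$ in window $j$. There he skips the test $\omega_{j,i}\in E$ and redraws contexts without conditioning. Against him, the entire history is independent of $\omega_{j,i}$.

In a reference attack, the conditioning event has probability at least $1-3/(2A_0)\ge e^{-3/A_0}$. Fix $\omega_{j,i}$, and consider a history that ends with a selection of leaf $i$ in window $j$ after $k<M$ attacks on it. Its reference probability is at most $e^{3k/A_0}\le\sqrt{|\Omega|}$ times its blind probability. Under the blind opponent, the probability that this selection occurs and has $\omega_{j,i}\in E$ is at most $4A_0^2/|\Omega|$. Summing over $k$,
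$$
\Pr[\text{leaf }i\text{ dies in window }j\text{ before }M\text{ attacks}]\le\frac{4MA_0^2}{\sqrt{|\Omega|}}\le\frac{A^3\ln|\Omega|}{\sqrt{|\Omega|}}\le\frac14.
$$
The last inequality uses $|\Omega|\ge(A\ln T)^{10}$.

**Step 4: counting.** By Steps 2 and 3, each leaf is attacked $M$ times in each window with probability at least $1/4$. Each plan contains at most one attack, and there are at most $L+N_{\rm switch}(T)$ plans. Therefore
$$
\bar N\ge\frac{LnM}{4}-L\ge c\,dA\ln\Phi\ln T.
$$
The histories in Steps 2 and 3 may include the plans and the menus. The proof is therefore unchanged if the learner observes the menus. ∎

## D Proof of the Batch Learning Problem

### D.1 Proof of Theorem 5.1

Whether a round is fed to Algorithm 1 depends only on earlier rounds. Every such round was played with the algorithm's current policy. Lemmas C.1–C.3 therefore apply to the sequence of these rounds, which has length at most $T$.

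Between calls of NewPolicy these rounds are consecutive in real time, so the telescoping in Appendix C.1 also holds. Their regret thus obeys the bound of Theorem 4.1. At most $\min\{N_0,B\}$ batches contain discarded rounds, and each discarded round costs at most $\max\{\rho^*,0\}$. ∎

### D.2 Proof of Theorem 5.2

For $a^*\in\{0,1\}$, let column $0$ pay $1$ and let column $1$ pay $\mathbb 1\{a=a^*\}$. The value is $1$, so every round has nonnegative regret. Draw $a^*$ and $\tau\in[T]$ uniformly and independently. The opponent plays column $0$ before round $\tau$ and column $1$ from then on.

Fix the learner's randomness. Let $T_1,\dots,T_B$ be her batch lengths when she only ever sees column $0$. Her actions up to the end of the batch containing $\tau$ agree with that run, and are independent of $a^*$. Hence
$$
\mathbb ER(T)\ge\frac12\sum_{k=1}^B\frac{T_k(T_k+1)}{2T}\ge\frac T{4B}.
$$
After averaging over her randomness, some fixed pair $(a^*,\tau)$ attains this bound. ∎

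## E Proof of Lemmas and Propositions

We use three standard results.

- **Turán's theorem.** A graph with $n$ vertices and average degree $\bar\delta$ has an independent set of size at least $n/(\bar\delta+1)$.
- **The centerpoint theorem** (Rado, 1946). For a multiset of $n$ points in $\mathbb R^{A-1}$, some point of their convex hull has at least $n/A$ of them in every closed halfspace containing it.
- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever reaches $z>0$ with probability at most $1/z$.

### E.1 Proof of Lemma 3.3

**Step 1: the shifts.** Let $k=\lceil|W^\circ|/(2d)\rceil$. We find $c$ such that, at every state, at least $k$ hypotheses attain the maximum defining $u$.

Let $q_s(c)$ be the $k$-th largest of the numbers $V_f(s)+c_f$, $f\in W^\circ$. Put
$$
G_f(c)=\sup_s\big(V_f(s)-q_s(c)\big).
$$
Each $G_f$ is $1$-Lipschitz in the supremum norm, and $|G_f-G_g|\le D$. The map $c\mapsto(\max_gG_g(c)-G_f(c))_f$ therefore sends $[0,D]^{W^\circ}$ continuously into itself. By Brouwer's theorem it has a fixed point $c$. At this point,
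$$
\sup_s\big(V_f(s)+c_f-q_s(c)\big)
$$
has the same value $\gamma$ for all $f$.

Suppose that $\gamma>0$. Then each $f$ has a state $s_f$ with $V_f(s_f)+c_f>q_{s_f}(c)$. At most $k-1$ hypotheses exceed $q_{s_f}(c)$ at $s_f$, and $f$ is one of them. In particular $k\ge2$. Join $f$ to each of the others.

The resulting undirected graph has average degree at most $2(k-2)$. Since $2k-3<|W^\circ|/d$, it has an independent set with more than $d$ vertices. For distinct $f,g$ in this set,
$$
V_g(s_f)+c_g\le q_{s_f}(c)<V_f(s_f)+c_f.
$$
This contradicts the bound on the rank. So $\gamma\le0$, which means that the $k$ largest shifted values coincide at every state.

**Step 2: the policy.** Call $f$ a *leader* at $s$ if $V_f(s)+c_f=u(s)$. Let $x(s)$ be a centerpoint of the points $\pi_f(s)$ over the leaders $f$ at $s$. Every closed halfspace containing $x(s)$ contains $\pi_f(s)$ for at least $k/A\ge2|W^\circ|/\kappa$ leaders. At least $|W^\circ|/\kappa$ of these belong to $W$.

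Let $C$ be the compact convex set of averages $\sum_f\lambda_f\pi_f(s)$, where $\lambda$ ranges over probability vectors on $W$ satisfying properties 2 and 3. For any $z\in\mathbb R^A$, take $\lambda$ uniform on the leaders in $W$ with $\langle z,\pi_f(s)\rangle\le\langle z,x(s)\rangle$. This gives a point $p\in C$ with $\langle z,p\rangle\le\langle z,x(s)\rangle$. Thus $C$ is nonempty, and no hyperplane strictly separates it from $x(s)$. Hence $x(s)\in C$. ∎

### E.2 Proof of Lemma C.1

A rejection that does not stop the algorithm has $\Delta<U\le1$. Hence $0<U\le1$ and $0<\Delta<3/2$ throughout, which gives the range of the targets.

Line 6 applies at most $1+\log_2T$ times. If there are $k$ rejections without a stop, then $\frac12(3/2)^k4^{-1-\log_2T}\le3/2$. So $k\le\log_{3/2}(12T^2)\le7+4\log_2T$. Including the initial call, there are at most $Q$ restarts.

For the last claim, let $n_t$ be the largest power of two not exceeding $t$, with $n_0=1/2$. We show by induction that, after round $t$,
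$$
\sigma:=1+\sum_{\tau\le t}(\rho_\tau-U)\ \ge\ \Delta(3n_t-t). \tag{5}
$$
At $t=0$ this reads $1\ge3/4$. For $t\ge1$, put $n=n_{t-1}$, so that $n<t\le2n$.

- Playing round $t$ lowers $\sigma$ by $\Delta$. Thus $\sigma\ge\Delta(3n-t)$.
- A rejection raises $\sigma$ by $t\Delta$. It is then at least $3n\Delta\ge\frac32\Delta(3n-t)$, so the same inequality holds for the new $\Delta$.
- If $t=2n$, then $n_t=t$ and $\Delta(3n-t)=\frac\Delta4(3n_t-t)$, which matches Line 6. Otherwise $n_t=n$.

This proves (5). Its right side is nonnegative, so the claim follows. ∎

### E.3 Proof of Lemma C.2

At the start of every round, Line 7 ensures that $|W|\ge(1-1/\kappa)|W^\circ|$ and $m\le2|W|\le2|W^\circ|$. So Lemma 3.3 applies. Its properties 1 and 3 give, whenever $x(a\mid s_t)>0$,
$$
\sum_fw_f(a)=m,\qquad x(a\mid s_t)\,w_f(a)\le m\lambda_f\le2\kappa. \tag{6}
$$
These imply $\sum_fv_f\le2\kappa A\eta^2m$.

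If $w_f(a_t)>0$, then $V_f(s_t)+c_f=u_t(s_t)$ by property 2. Also $V_f(s_{t+1})+c_f\le u_t(s_{t+1})$. Hence
$$
V_f(s_t)-V_f(s_{t+1})\ge u_t(s_t)-u_t(s_{t+1}).
$$
Insert this in the definition of $y_f$ and sum using (6). ∎

### E.4 Proof of Lemma C.3

By Lemma C.1, $|\rho+V_f(s_t)-r_t-V_f(s_{t+1})|\le5/2+D\le4D$. Thus $|y_f|\le\eta w_f(a_t)$ and $\mathbb E_ty_f^2\le v_f$.

Consider a stage with target $\rho\le\rho^*$ that starts with $f^*\in W$. Since $\lambda_{f^*}\pi_{f^*}(a\mid s_t)$ vanishes whenever $x(a\mid s_t)$ does, (1) gives
$$
\mathbb E_ty_{f^*}=\frac{\eta m\lambda_{f^*}}{4D}\sum_a\pi_{f^*}(a\mid s_t)\,\mathbb E_{P_t^a}\big[\rho+V_{f^*}(s_t)-r-V_{f^*}(s')\big]\le0.
$$
For every real $y$ we have $e^{\min\{y,1\}}\le1+y+y^2$. Therefore
$$
\mathbb E_t\exp\big(\min\{y_{f^*},1\}-v_{f^*}\big)\le(1+v_{f^*})e^{-v_{f^*}}\le1.
$$
So $e^{Z_{f^*}}$ is a supermartingale during the stage. By Ville's inequality, conditionally on the history at the start of the stage, $f^*$ is deleted with probability at most $e^{-\iota}$. A union bound over at most $T$ stages gives failure probability at most $\delta/2$.

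Next, (6) gives $0\le\xi_t\le\eta\le1$. Since $(y-1)_+\le y^2/4$, Lemma C.2 gives $\mathbb E_t\xi_t\le\kappa A\eta^2/2$. Hence
$$
\mathbb E_te^{\xi_t}\le1+2\mathbb E_t\xi_t\le e^{\kappa A\eta^2}.
$$
By Markov's inequality, $\sum_t\xi_t>\kappa A\eta^2T+\iota$ has probability at most $e^{-\iota}\le\delta/2$. ∎

### E.5 Proof of Proposition 3.1

Let $n=2(N+1)$, $g=2/n^3$ and $\alpha_i=2\pi i/n$. The games are indexed by $i^*\in[n]$. The first step leads to a uniform state $i\in[n]$. There, actions $a,b\in\{0,1\}$ lead to a winning state with probability
$$
\frac12+a\Big(g-\frac b4\big(1-\cos(\alpha_i-\alpha_{i^*})\big)\Big),
$$
and to a losing state otherwise. The third step pays $1$ at the winning state, and all other rewards are zero. Both transition probabilities are linear in the features $(1,\,a(g-b/4),\,ab\cos\alpha_i,\,ab\sin\alpha_i)$.

For $i\ne i^*$ we have $(1-\cos(\alpha_i-\alpha_{i^*}))/4\ge2/n^2\ge g$. The value is therefore $1/2+g/n$.

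Given the learner's policy, the opponent picks the first state $i$ maximizing $p_i=x(1\mid i)$. If $i\ne i^*$, he plays $b=0$ elsewhere. At $i$ he randomizes so that $a=1$ wins with probability exactly $1/2+g-2/n^2$. The learner's expected return is then at most
$$
\frac12+\frac1n\Big(gnp_i-\frac{2p_i}{n^2}\Big)=\frac12.
$$
Once he picks $i^*$, he plays $b=1$ forever, which holds her to at most the value.

Until $i^*$ is picked, the observations follow a process that does not depend on $i^*$. That process picks at most $N+1=n/2$ states. So for some $i^*$, with probability at least $1/2$ it is never picked. In that game the expected regret is at least $Kg/(2n)=K/n^4$. ∎

### E.6 Proof of Proposition B.3

Let $\ell=4(N+1)$, and draw independent fair bits $\omega_1,\dots,\omega_\ell$. Let $I_0=[0,1]$, and let $I_k$ be the first or last quarter of $I_{k-1}$ according to $\omega_k$. Let $p^*$ be the left endpoint of $I_\ell$.

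The opponent's actions are the pairs $(z,\sigma)$ such that $z\in[0,1]$ is a multiple of $4^{-\ell}$, $\sigma=\pm1$ and $\sigma(p^*-z)\ge0$. Action $a\in\{0,1\}$ pays $\frac12+\frac\sigma2(a-z)$. The value is $1/2$, attained by playing $a=1$ with probability $p^*$.

Suppose the learner deploys a new probability $p$. The opponent reads further bits until the midpoint of $I_{k-1}$ weakly separates $I_k$ from $p$. He then plays the endpoint $z$ of $I_k$ nearest to $p$, with $\sigma=\operatorname{sign}(z-p)$, until her next switch. Her expected reward is at most $\frac12-\frac124^{-\ell}$. If the bits run out, he plays $z=p^*$ with the sign that holds her to at most $1/2$.

The unread bits are independent of $p$, so each bit ends the reading with probability at least $1/2$. With an unlimited supply, her at most $N+1$ policies would use at most $2(N+1)$ bits in expectation. By Markov's inequality, $\ell$ bits suffice with probability at least $1/2$. Averaged over the games, $\mathbb ER(T)\ge4^{-\ell}T/4$. ∎
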